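# On bootstrap confidence bands in nonparametric regression: Edgeworth expansions and coverage accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1992) derived Edgeworth expansions for a kernel regression estimator at one point, and deduced that percentile-$t$ intervals for its expected value can have coverage error $O(n^{-1})$. We extend both results to simultaneous bands over a continuum, losing a factor $n^\varepsilon$. We assume independent, identically distributed, nonsingular errors with enough moments, a Lipschitz regression function, a quasi-uniform design, a bandwidth $n^{-1+c}\le h\le n^{-c}$, and a continuous, compactly supported kernel whose derivative has bounded variation. Suppose the residuals come from a kernel fit with mean squared error $O\{(nh)^{-1}\}$ and the nominal level exceeds $\frac12$. Then the coverage error is $O[n^\varepsilon\{n^{-1}+(nh)^{-3/2}\}]$ for one-sided bands and $O\{n^\varepsilon(nh)^{-3/2}\}$ for symmetric bands. With one more derivative on the kernel, the latter becomes $O\{n^\varepsilon(nh)^{-2}\}$.

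*Key words and phrases.* Bootstrap, coverage error, Edgeworth expansion, nonparametric regression, percentile-$t$, simultaneous confidence band.

## 1. Introduction

A kernel regression estimator with bandwidth $h$ uses about $N=nh$ observations. When the errors are identically distributed, however, all $n$ observations carry information about their distribution, and Hall [8] showed that the percentile-$t$ bootstrap exploits this. His Theorem 4.1 expands the distribution of the estimator at one point, and that of its bootstrap version, with remainder $O(n^{-1}+N^{-3/2})$. From it he obtained coverage error $O(n^{-1})$ for the usual bandwidths. He noted that no comparable theory existed for simultaneous bands. This paper supplies one.

The coverage bounds for bootstrap bands that we know of are of order $N^{-1/2}$ at best, apart from logarithms and bias. That rate was obtained by Hall [7] for densities, and by Neumann and Polzehl [13] for regression, where heteroscedasticity is allowed. See also Hall [9] on Edgeworth methods for bands, Claeskens and Van Keilegom [3], and Chernozhukov, Chetverikov and Kato [1].

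Higher-order theory has recently been developed for maxima of high-dimensional sums. Koike [11] assumes Stein kernels and an invertible covariance matrix, and Das [4] assumes two-sided bounds on its spectrum. Jirak and Peer [10], who are closest in spirit, estimate correction terms from pooled moments. They assume correlations bounded away from one, and leave the corresponding bootstrap unproved. These nondegeneracy conditions all fail for a kernel estimator indexed by an interval.

Our results are as follows, under the assumptions listed in the abstract and stated precisely in Section 4. Factors $n^\varepsilon$ are omitted here, and coverage refers to the expected value of the estimator.

(i) If the third derivative of the kernel has bounded variation, all four of Hall's expansions hold for bands of arbitrary shape, with his remainder $n^{-1}+N^{-3/2}$. Smoother kernels give further terms.

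(ii) One derivative suffices for the one-sided band to have coverage error $n^{-1}+N^{-3/2}$.

(iii) The symmetric band has coverage error $N^{-3/2}$ with one derivative, and $N^{-2}$ with two.

For $h\asymp n^{-1/5}$ the earlier rate is $n^{-2/5}$, and ordinary second-order accuracy would mean $n^{-4/5}$. We obtain $n^{-1}$ for one-sided bands. For symmetric bands we obtain $n^{-6/5}$ with the Epanechnikov kernel and $n^{-8/5}$ with the biweight.

Relative to [8], the price is the factor $n^\varepsilon$ and some smoothness of the kernel. We show that the expansions fail for the uniform kernel, and that the exponent in the term $n^{-1}$ cannot be improved in general. We do not claim that the other exponents are optimal.

Section 2 describes the method and the ideas, and Section 3 treats bias. The main theorems are stated in Section 4 and proved in Section 5.

## 2. Main ideas

Let $Y_i=g(x_i)+e_i$, where $0\le x_1\le\dots\le x_n\le1$ are nonrandom and the $e_i$ are independent with a common law $F$, mean zero and variance $\sigma^2$. Write $\mu_j=E(e_1/\sigma)^j$. The letters $c$ and $C$ denote positive constants. For $x$ in a nonempty set $J\subseteq[0,1]$, put

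$$\hat g(x)=\sum_iW_i(x)Y_i,\qquad W_i(x)=\frac1NK_x\Big(\frac{x-x_i}h\Big),\qquad w(x)=\frac{W(x)}{\|W(x)\|}.$$

In [8], $K_x$ is a multiple of a fixed kernel. Allowing it to vary with $x$ includes local polynomial estimators.

As in [8], fix $d_0,\dots,d_{m_0}$ with $\sum d_j=0$ and $\sum d_j^2=1$, and define

$$\hat\sigma^2=\frac1{n-m_0}\sum_{i=1}^{n-m_0}\Big(\sum_jd_jY_{i+j}\Big)^2,\qquad S(x)=\frac{w(x)\cdot e}{\sigma},\qquad T(x)=\frac{w(x)\cdot e}{\hat\sigma}=\frac{\hat g(x)-E\hat g(x)}{\hat\sigma\|W(x)\|}.$$

Residuals $\tilde e_i=Y_i-\tilde g(x_i)$ are computed for $i$ in a set $\mathscr I$ of $n'$ indices, from a pilot fit $\tilde g(x_i)=\sum_la_{il}Y_l$. We assume that, for some $N_1\le n$,

$$\begin{gathered}n'\ge cn,\qquad |a_{il}|\le CN_1^{-1}1\{|i-l|\le CN_1\},\\ \rho\equiv N_1^{-1}+\max_{i\in\mathscr I}\{E\tilde g(x_i)-g(x_i)\}^2\le n^{-c}.\end{gathered}\tag{2.1}$$

Hall's choice is $\tilde g=\hat g$, with $N_1=N$. Then $\rho\asymp N^{-1}$ unless squared bias dominates variance.

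Given the data $\mathscr X$, draw $e_1^*,\dots,e_n^*$ with replacement from the centered residuals, whose variance we call $\check\sigma^2$. Let $\hat\sigma^*$ be $\hat\sigma$ computed from the $e_i^*$, and put $S^*=w\cdot e^*/\check\sigma$ and $T^*=w\cdot e^*/\hat\sigma^*$.

A *band* is a set of functions $\mathscr B=\{f:u_1(x)\le f(x)\le u_2(x)\text{ for all }x\in J\}$, with arbitrary and possibly infinite boundaries. Let $\mathscr B_t$ be either the one-sided band $\{f\le t\}$ or the symmetric band $\{|f|\le t\}$, and define

$$\hat t_\alpha=\inf\{t:P(T^*\in\mathscr B_t\mid\mathscr X)\ge\alpha\}.$$

The percentile-$t$ band has lower boundary $\hat g-\hat t_\alpha\hat\sigma\|W\|$ and, in the symmetric case, upper boundary $\hat g+\hat t_\alpha\hat\sigma\|W\|$. It covers $E\hat g$ throughout $J$ exactly when $T\in\mathscr B_{\hat t_\alpha}$.

Informally, the rates arise as follows. The critical point depends on $F$ essentially through finitely many moments. Its sensitivity to them is $N^{-1/2}$, or $N^{-1}$ for symmetric bands, by the parity effect known for intervals from [6]. Their estimators have covariance of order $N^{1/2}/n$ with the coverage event, and nonlinear error of order $\rho$. Multiplying these quantities gives the rates of Section 1.

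The difficulty is to justify this when a continuum of nearly collinear constraints is involved. We project the weights onto piecewise polynomials, after which $F$ can be replaced by a law that has the same moments and a normal convolution factor. We borrow that device from random matrix theory [5]. For the new law we bound derivatives of band probabilities one resolution at a time. The key estimate, Lemma 5.2, shows that the $h^{-1}$ separate stretches of the band together cost little more than one. It is in the spirit of Fourier bounds for Boolean formulae of small width [12].

We end this section with the fact about moment estimators used above, which refines Theorem 2.1 of [8]. Let $H_j$ be the monic Hermite polynomials orthogonal under the standard normal density $\phi$. Put $\eta_j=EH_j(e_1/\sigma)$, so that $\eta_3=\mu_3$ and $\eta_4=\mu_4-3$. Let $\hat\eta_j=E\{H_j(e_1^*/\check\sigma)\mid\mathscr X\}$, and write $\operatorname{av}$ for the average over $i\in\mathscr I$.

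**Theorem 2.1.** *Assume (2.1) and $\sigma=1$. Fix $j\ge3$ and $\varepsilon,A>0$. If $F$ has sufficiently many moments, then with probability $1-O(n^{-A})$,*

$$\max_{i\in\mathscr I}|\tilde e_i-e_i|\le n^\varepsilon\rho^{1/2},\qquad|\hat\eta_j-\eta_j-\operatorname{av}\varpi_j(e_i)|\le n^\varepsilon\rho .$$

*Here $\varpi_j$ is a fixed polynomial of degree $j$ with $E\varpi_j(e_1)=0$, and $\varpi_3(y)=y^3-\mu_3-3y-\frac32\mu_3(y^2-1)$.*

**Proof.** All bounds below hold with the stated probability, up to an arbitrarily small power of $n$, by Burkholder's and Markov's inequalities.

Write $r_i=e_i-\tilde e_i=Er_i+\sum_la_{il}e_l$. Then $\max|r_i|=O(\rho^{1/2})$. For each fixed $p\ge1$,

$$\operatorname{av}\tilde e_i^{\,p}=\operatorname{av}e_i^p-p\mu_{p-1}\bar r-p\operatorname{av}\{(e_i^{p-1}-\mu_{p-1})r_i\}+O(\rho),\qquad \bar r=\operatorname{av}r_i .$$

In the third term, $Er_i$ contributes $O\{(\rho/n)^{1/2}\}$, and the terms with $l=i$ contribute $O(N_1^{-1})$. The others make up a degenerate bilinear form of size $n^{-1}(\sum a_{il}^2)^{1/2}=O\{(nN_1)^{-1/2}\}$. All three contributions are $O(\rho)$.

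Hence $\operatorname{av}\tilde e_i^{\,p}=\operatorname{av}(e_i-\bar r)^p+O(\rho)$. Standardized moments are shift invariant, so $\hat\eta_j$ is within $O(\rho)$ of its value computed from the true errors. Taylor expansion of that value gives the linear term, with remainder $O(n^{-1})=O(\rho)$. □

## 3. The effect of bias

Let $B_n=\sup_J|E\hat g-g|$. Theorem 4.2 shows that regarding the band as one for $g$ adds $O(n^\varepsilon N^{1/2}B_n)$ to the coverage error. Undersmoothing therefore preserves the gains.

For example, suppose $g$ has four bounded derivatives, $J=[0,1]$, and $\hat g=\tilde g$ is the local cubic estimator. Then $B_n=O(h^4)$, and under the conditions of Theorem 4.2 we have the following.

- With the Epanechnikov kernel and $h=n^{-1/3}$, both bands cover $g$ with probability $\alpha+O(n^{-1+\varepsilon})$.
- With the biweight kernel and $h=n^{-5/13}$, which equates $N^{-2}$ and $N^{1/2}h^4$, the symmetric band covers $g$ with probability $\alpha+O(n^{-16/13+\varepsilon})$.

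## 4. Edgeworth expansions

Fix an integer $k\ge1$ and put $\beta=k+\frac12$. Our conditions are these.

(a) Each subinterval of $[0,1]$ of length $u\ge(\log n)^2/n$ contains between $cnu$ and $Cnu$ design points.

(b) For $x\in J$, $K_x$ vanishes outside $[-1,1]$ and is a $k$-fold integral, on $\mathbb R$, of a function of total variation at most $C$. Also $\|W(x)\|^2\ge c/N$ and $\|w(x)-w(x')\|\le n^C|x-x'|$ on $J$.

(c) $n^{-1+c}\le h\le n^{-c}$.

(d) $F$ has a nonzero absolutely continuous component, and $E|e_1|^{C_0}<\infty$. Here $C_0$ is sufficiently large, depending on $k$, the constants in these conditions and the $\varepsilon$ below.

(e) $g$ is Lipschitz and (2.1) holds.

A random design whose density is bounded away from $0$ and $\infty$ almost surely satisfies (a) for large $n$, and the results then hold conditionally on the design.

Under (a), condition (b) holds on $[0,1]$ for local polynomial estimators of any fixed degree with kernel $(1-u^2)_+^k$. Indeed, the local moment matrix has eigenvalues bounded away from $0$ and $\infty$, so $K_x$ is the kernel times a polynomial with bounded coefficients, and $\sum W_i=1$. Degree zero gives the estimator of [8]. The cases $k=1,2,3$ are the Epanechnikov, biweight and triweight kernels.

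To define the terms of the expansions, let $G$ be a standard normal $n$-vector and $Z(x)=w(x)\cdot G$. For a multi-index $b=(b_3,b_4,\dots)$, write $\eta^b=\prod\eta_j^{b_j}$ and $\langle b\rangle=\sum(j-2)b_j$. Let $U_b$ be the coefficient of $z^b$ in

$$\prod_{i=1}^n\Big\{1+\sum_{j\ge3}z_jH_j(G_i)/j!\Big\}.$$

For $\ell\in\mathbb R^n$ define

$$p_b(\mathscr B)=E[U_b1\{Z\in\mathscr B\}],\qquad\Gamma(\ell,\mathscr B)=\frac1{2n}\,\frac d{dt}E[(\ell\cdot G)1\{Z\in t\mathscr B\}]\Big|_{t=1},$$

and let $\mathbf 1=(1,\dots,1)$. These quantities do not involve $F$, $g$ or $\{d_j\}$.

**Theorem 4.1.** *Let $\varepsilon>0$ and assume (a)–(e). Uniformly over all bands, $p_b(\mathscr B)=O(n^\varepsilon N^{-\langle b\rangle/2})$ for $\langle b\rangle\le k$, $\Gamma(\mathbf1,\mathscr B)=O\{n^\varepsilon(h/n)^{1/2}\}$, and*

$$P(S\in\mathscr B)=\sum_{\langle b\rangle\le k}\eta^bp_b(\mathscr B)+O(n^\varepsilon N^{-\beta/2}),\tag{4.1}$$

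$$P(T\in\mathscr B)=P(S\in\mathscr B)+\eta_3\Gamma(\mathbf1,\mathscr B)+O\{n^\varepsilon(n^{-1}+N^{-\beta})\}.\tag{4.2}$$

*With probability $1-O(n^{-2})$, the same expansions hold uniformly for the conditional laws of $S^*$ and $T^*$, with $\hat\eta$ in place of $\eta$, and*

$$\sup_{\mathscr B}|P(T^*\in\mathscr B\mid\mathscr X)-P(T\in\mathscr B)|=O\{n^\varepsilon(n^{-1}h^{-1/2}+N^{-1/2}\rho+N^{-\beta})\}.\tag{4.3}$$

For $k\ge3$, keeping the terms with $\langle b\rangle\le2$ gives the band versions of (2.5)–(2.8) of [8], with remainder $O\{n^\varepsilon(n^{-1}+N^{-3/2})\}$. When $J$ is a single point and $\mathscr B=\{f\le u\}$, the coefficient of $\eta_3$ in (4.1) and the function $\Gamma$ are, respectively,

$$-\tfrac16\Big(\sum w_i^3\Big)(u^2-1)\phi(u)\qquad\text{and}\qquad\frac{\ell\cdot w}{2n}u^2\phi(u).\tag{4.4}$$

These agree with Hall's terms in $p_1$ and, for $\ell=\mathbf 1$, in $p_4$.

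**Theorem 4.2.** *Let $\varepsilon>0$ and $\frac12<\alpha<1$, and assume (a)–(e). Then $P(T\in\mathscr B_{\hat t_\alpha})=\alpha+O(n^\varepsilon r_n)$, where*

$$r_n=\begin{cases}n^{-1}+N^{-1/2}\rho+N^{-\beta}&\text{for one-sided bands},\\ N^{-1/2}\rho+N^{-3/2}&\text{for symmetric bands, }k=1,\\ N^{-1}\rho+N^{-\beta}&\text{for symmetric bands, }k\ge2.\end{cases}$$

*The probability of covering $g$ throughout $J$ is $\alpha+O\{n^\varepsilon(r_n+N^{1/2}B_n)\}$.*

**Proposition 4.3.** *In the one-sided case of Theorem 4.2, suppose that $k\ge2$, $J$ is a single point and $\mathscr I$ contains the support of $w$. With $z$ the standard normal $\alpha$-quantile, the coverage error for $E\hat g$ equals*

$$\frac{\mu_4-3-\frac32\mu_3^2}{6n'}\Big(\sum w_i\Big)\Big(\sum w_i^3\Big)z(z^2-1)\phi(z)+o(n^{-1})+O\{n^\varepsilon(N^{-1/2}\rho+N^{-\beta})\}.$$

For nonnegative weights, $(\sum w_i)(\sum w_i^3)\ge1$. So the term $n^{-1}$ in Theorem 4.2 cannot be replaced by a smaller power of $n$.

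Smoothness of the kernel cannot simply be dropped from Theorem 4.1. Take the uniform kernel, which [8] permits, with an equally spaced design. Let $J$ consist of two adjacent interior design points. The two estimators each average $M\asymp N$ errors, and share all but one. Condition on the two unshared errors and apply the classical Edgeworth expansion. For normal or uniform errors of unit variance this gives

$$P\big(\max\nolimits_JS\le0\big)=\tfrac12-\phi(0)M^{-1/2}E\max(e_1,e_2)+O(M^{-1}).$$

The expectation is $\pi^{-1/2}$ in the first case and $3^{-1/2}$ in the second. The two probabilities therefore differ by a term of exact order $N^{-1/2}$, although $\mu_3=0$ for both.

## 5. Proofs

Take $\sigma=1$, fix a small $\varepsilon>0$ and put $A=k+3$. *Negligible* means $O(n^{-A})$. We use two order symbols.

- $X\prec a$ means that, for every $\varepsilon'>0$, $P(|X|>n^{\varepsilon'}a)$ decays faster than any power of $n$. For nonrandom $X$ this says $X=O(n^{\varepsilon'}a)$.
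- $\tilde O(a)$ means $O(n^{C_1\varepsilon}a)$, where $C_1$ depends only on $k$.

Since $\varepsilon$ is arbitrary, it suffices to prove the results with $\tilde O$ remainders. All estimates are uniform in the band, and in the parameters $\eta$, $D$ and $L$ introduced below.

### A smooth substitute for the error law

Let $R$ be a large integer, to be fixed in Lemma 5.5. From now on $\eta=(\eta_3,\dots,\eta_R)$ is a variable, and $\eta^F$ is its true value. Say that a function $\nu$ *has order* $j$ if $\int y^r\nu(y)\,dy=0$ for $0\le r<j$. We do not require $j$ to be maximal.

**Lemma 5.1.** *There are $\delta\in(0,1)$, a bounded convex open set $\mathscr H$ containing $0$ and $\eta^F$, and densities*

$$f_\eta=\phi+\sum_{j=3}^R\eta_j\psi_j\ge c\phi,\qquad\eta\in\mathscr H,$$

*with mean $0$, variance $1$ and Hermite moments $\eta$. Each is the density of $\xi+\delta G_1$, where $\xi$ is independent of $G_1$ and has uniformly sub-Gaussian tails.*

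*Let $\nu$ be formed from $\phi$ and the $\psi_j$ by boundedly many differentiations, multiplications by $y$ and bounded linear combinations. If $\nu$ has order $j$, there is a function $a$ with $|a(y)|\le C(1+|y|)^C$ such that, for all bounded measurable $u$,*

$$\int u\nu=E\{a(\xi)H_j(G_1)u(\xi+\delta G_1)\}.\tag{5.1}$$

**Proof.** The vectors of the first $R$ moments of $C_c^\infty$ densities form a convex set. Its closure contains the moment vectors of $F$ and of all point masses. The vector of $F$ is interior. Otherwise a supporting hyperplane would give a nonconstant polynomial $p\ge0$ with $Ep(e_1)=0$, contrary to (d).

Let $\phi_\delta$ and $\tilde\phi$ be the centered normal densities with variances $\delta^2$ and $1-\delta^2$. By interiority, for small $c$ and $\delta$ there is a density $\chi\in C_c^\infty$ such that $\{c\tilde\phi+(1-c)\chi\}*\phi_\delta$ has the first $R$ moments of $F$.

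Signed $C_c^\infty$ functions can have any prescribed moments up to order $R$. We can therefore choose an affine map $\eta\mapsto\tilde f_\eta\in\operatorname{span}(\tilde\phi,C_c^\infty)$ for which $f_\eta=\tilde f_\eta*\phi_\delta$ has the required moments, $\tilde f_0=\tilde\phi$, and $\tilde f_{\eta^F}=c\tilde\phi+(1-c)\chi$ if $\eta^F\ne0$. On a small convex neighborhood $\mathscr H$ of the segment from $0$ to $\eta^F$, we have $\frac12c\tilde\phi\le\tilde f_\eta\le C\tilde\phi$. Let $\xi$ have density $\tilde f_\eta$.

The identity $y(\tilde\nu*\phi_\delta)=(y\tilde\nu-\delta^2\tilde\nu')*\phi_\delta$ shows that $\nu=\tilde\nu*\phi_\delta$, where $\tilde\nu$ is a polynomial multiple of $\tilde\phi$ plus a $C_c^\infty$ function. Now $\tilde\nu$ also has order $j$. Integrating $j$ times therefore gives $\tilde\nu=(-\partial)^j\nu_j$, with $|\nu_j|\le C(1+|y|)^C\tilde\phi$ in both tails. Since $(-\partial)^j\phi_\delta(y)=\delta^{-j}H_j(y/\delta)\phi_\delta(y)$, we may take $a=\delta^{-j}\nu_j/\tilde f_\eta$. □

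The moment conditions imply that $\psi_j$ has order $j$, and that $\psi_j-H_j\phi/j!$ has order $R+1$. Under $P_\eta$, the vector $y=\xi+\delta G$ will have $n$ independent coordinates with density $f_\eta$.

### Decomposition by resolution

Divide $[0,1]$ into $\lfloor1/h\rfloor$ equal *windows*. The *levels* are $D=1,2,4,\dots$, as long as $m=N/D\ge(\log n)^3$, followed by a final level $D=N$.

At a level $D<N$, cut each window into $D$ equal *cells*. Let $\Pi_D$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are polynomial in $x_i$, of degree at most $k$, on each cell. At level $N$, the cells are single indices, $m=1$, and $\Pi_N$ is the identity.

A polynomial of degree at most $k$ with unit coefficient norm exceeds $c$ in modulus on a subinterval of $[0,1]$ of length $c$. By (a), its root mean square over the design points of a rescaled cell is therefore of exact order one. Hence the entries of $\Pi_D$ are $O(m^{-1})$ within a cell, and they vanish between cells.

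On a cell where $K_x^{(k)}$ has variation $V$, Taylor approximation of $K_x$ has error $O(D^{-k}V)$. Summing over cells,

$$\|w(x)-\Pi_Dw(x)\|^2\le CN^{-1}mD^{-2k}\sum V^2\le CD^{-2\beta}.$$

By (b), $J$ splits into polynomially many pieces on each of which $w$ varies by at most $n^{-A-2}$. Moment inequalities and a union bound now give, under $P_\eta$,

$$\sup_J|w\cdot y|\prec1,\qquad\sup_J|w\cdot(y-\Pi_Dy)|\prec D^{-\beta}.\tag{5.2}$$

For any centered law with enough bounded moments, the same bounds hold with an extra factor $n^\varepsilon$, outside an event of negligible probability.

We use Nazarov's inequality in the form given in [2]. If $X$ is a centered normal $p$-vector with all variances at least $\delta^2$, then for all $a\in\mathbb R^p$ and $u>0$,

$$P(X\le a+u\mathbf 1)-P(X\le a)\le u\delta^{-1}\{(2\log p)^{1/2}+2\}.$$

Let $\mathscr B^u$ be $\mathscr B$ with both boundaries moved outward by $u$. Condition on $\xi$ and apply the inequality to $\pm\delta\,w(x)\cdot G$, using one $x$ and the tightest boundary values from each piece of $J$. This yields

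$$P_\eta(w\cdot y\in\mathscr B^u\setminus\mathscr B^{-u})\prec u+n^{-A}.\tag{5.3}$$

Put $I_D(y)=1\{w\cdot\Pi_Dy\in\mathscr B\}$. Let $\Delta_1=I_1$, and $\Delta_D=I_D-I_{D'}$ for $D>1$, where $D'$ is the preceding level. The projections are nested, so $\Delta_D$ depends only on $\Pi_Dy$. By (5.2) and (5.3),

$$P_\eta(I_D\ne I_N)\prec D^{-\beta},\qquad P_\eta(\Delta_D\ne0)\prec D^{-\beta}.\tag{5.4}$$

For a tensor $\mathbf c\in(\mathbb R^n)^{\otimes j}$, let $H(\mathbf c)$ be its Wick polynomial in $G$. This is $\sum c_{i_1\dots i_j}G_{i_1}\cdots G_{i_j}$ with each power $G_i^r$ replaced by $H_r(G_i)$. Split $\Pi_D^{\otimes j}\mathbf c$ into pieces by restricting each index to one window. Let $\|\mathbf c\|_D$ be the largest Euclidean norm of a piece.

**Lemma 5.2.** *For fixed $j$, uniformly in $z\in\mathbb R^n$,*

$$E\{\Delta_D(z+\delta G)H(\mathbf c)\}\prec\|\mathbf c\|_D\,[P\{\Delta_D(z+\delta G)\ne0\}+n^{-A}].$$

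**Proof.** Regard $\Delta=\Delta_D$, $I_D$ and $I_{D'}$ as functions of $G$. Conditioning on $\Pi_DG$ replaces $H(\mathbf c)$ by $H(\Pi_D^{\otimes j}\mathbf c)=\sum_VX_V$. Here $V$ runs over sets of at most $j$ windows, and $X_V$ collects the boundedly many pieces that involve exactly those windows. Gaussian hypercontractivity gives $X_V\prec\|\mathbf c\|_D$. Moreover, $X_V$ integrates to zero over the coordinates of any one window in $V$.

Let $G^U$ be $G$ with the windows in $U$ replaced by those of an independent copy $G'$. Put $\nabla_V\Delta=\sum_{U\subseteq V}(-1)^{|U|}\Delta(G^U)$. Then $E(\Delta X_V)=E(X_V\nabla_V\Delta)$.

The event $\{\nabla_V\Delta\ne0\}$ is unchanged if $G$ and $G'$ are exchanged on windows of $V$. It also forces $\Delta(G^U)\ne0$ for some $U\subseteq V$. Therefore

$$\sum_VP(\nabla_V\Delta\ne0)\le2^jE\big[1\{\Delta(G)\ne0\}\,\#\{V:\nabla_V\Delta\ne0\}\big].$$

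There are only polynomially many $V$. It thus suffices to prove that $\#\{V:\nabla_VI\ne0\}\prec1$ for $I=I_D$ and $I=I_{D'}$.

Write $I=\prod_v1_{E_v}$, where $E_v$ imposes the constraints at the points $x$ in window $v$. This event depends only on windows $v-1$, $v$ and $v+1$. Let $\Sigma=\sum_vP(E_v^c)$. Call $v$ *bad* if $E_v$ fails at some $G^U$. This has probability at most $8P(E_v^c)$. Within each residue class of $v$ modulo 3, the events $E_v$ are independent, and so are the events that $v$ is bad.

Suppose $\nabla_VI\ne0$. Then every window of $V$ is within distance one of a bad window, since otherwise resampling it would have no effect. Also $I(G^U)=1$ for some $U\subseteq V$, so at most $3j$ of the $E_v$ fail at $G$.

Now apply Chernoff's bounds. If $\Sigma\le(\log n)^2$, there are $O\{(\log n)^2\}$ bad windows, and hence $O\{(\log n)^{2j}\}$ possible sets $V$. If $\Sigma>(\log n)^2$, more than $3j$ of the $E_v$ fail at $G$, and no $V$ is possible. In each case the exceptional probability is $O[\exp\{-c(\log n)^2\}]$. □

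A *cluster* is a bounded set of integer offsets, with a function $\nu$ as in Lemma 5.1 attached to each. Its order is the sum of their orders. To place it at position $i$, replace the density $f_\eta$ of $y_{i+a}$ by the function attached to $a$, for each offset $a$.

Given a bounded number of clusters, a *cluster sum* is a sum over disjoint placements, with bounded coefficients, of the integrals of $\Delta_D$ against the resulting product measures. Define

$$\gamma_0=n,\qquad\gamma_j=N^{1/2}m^{-(j-1)/2}=N^{1-j/2}D^{(j-1)/2}\quad(j\ge1).$$

This sequence is nonincreasing, and

$$\gamma_1=N^{1/2},\qquad\gamma_2=D^{1/2},\qquad\gamma_{j+j'}\le\gamma_j\gamma_{j'},\qquad\gamma_j\le(DN^{-1/2})^{j-2}\quad(j\ge3).$$

**Lemma 5.3.** *A cluster sum whose clusters have orders $j_1,\dots,j_t$ is $\prec D^{-\beta}\gamma_{j_1}\cdots\gamma_{j_t}$. If a cluster is confined to $O(1)$ positions, its factor may be replaced by $1$.*

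**Proof.** By (5.1), the sum equals $E\{\Delta_D(\xi+\delta G)H(\mathbf c)\}$, where $\mathbf c$ depends on $\xi$. Entrywise, $|\mathbf c|$ is at most $C\max_i(1+|\xi_i|)^C\prec1$ times a tensor product with one factor for each cluster. For order $0$, that factor is the number of positions. For order $j\ge1$, it is a $j$-tensor with one unit entry for each position.

The squared norm of a piece of $\Pi_D^{\otimes(j_1+\dots+j_t)}\mathbf c$ is at most

$$\sum_{\mathbf i,\mathbf i'}|c_{\mathbf i}|\,|c_{\mathbf i'}|\prod_r|(\Pi_D)_{i_ri'_r}|,$$

with the indices restricted to the given windows. After we insert the entrywise bound, this sum factorizes over clusters. A cluster of order $j\ge1$ has $O(N)$ positions in $\mathbf i$, and then $O(m)$ positions in $\mathbf i'$, and each term is $O(m^{-j})$. Its factor is thus $O(\gamma_j^2)$, or $O(1)$ if it is confined. Apply Lemma 5.2 given $\xi$, and then (5.4). □

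Derivatives of $E_\eta\Delta_D(e^\tau y)$ are finite sums of cluster sums. Differentiation in $\eta_j$ picks a coordinate and replaces $f_\eta$ there by $\psi_j$. Since $f_\eta$ is affine in $\eta$, no coordinate is picked twice in this way.

Differentiation in $\tau$ picks a coordinate and applies $\Lambda\nu=-(y\nu)'$. Since $\int y^r\Lambda\nu=r\int y^r\nu$, the operator $\Lambda$ preserves order, and $\Lambda f_\eta$ has order 2. The resulting bounds are uniform in $\tau$, because $\Delta_D(e^\tau\cdot)$ is $\Delta_D$ for the band $e^{-\tau}\mathscr B$.

### Random scale factors

Let $1+q(y)$ be $\hat\sigma^2$ computed from $y$. Thus

$$q(y)=n^{-1}\sum_ic_i(y_i^2-1)+n^{-1}\sum_{a=1}^{m_0}\sum_ic_{ia}y_iy_{i+a},$$

with bounded coefficients, and $c_i=n/(n-m_0)$ for $m_0<i\le n-m_0$.

To accommodate the random critical point, we add a term $L(y)=n^{-1}\sum_i\pi_i(y_i)$. The $\pi_i$ are polynomials of degree at most $2k+1\le R$, with mean zero under $f_\eta$ and coefficients bounded by $\lambda\le\frac12$. Put

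$$Q=q+L,\qquad s=(1+Q)^{1/2}.$$

On the negligible event $Q\le-1$, ratios involving $s$ may be defined arbitrarily.

Let $D_*$ be a level with $m\asymp n^\varepsilon$. Write $I_*=I_{D_*}$ and $\Pi=\Pi_{D_*}$, and let $d\asymp n/m$ be the rank of $\Pi$. Note that $D_*^{-\beta}=\tilde O(N^{-\beta})$. With this $m$, put $\theta=n^{-1/2}m^{1/4}$, and choose a fixed integer $r_0$ with $m^{-r_0/4}\le n^{-A-2}$.

Let $\kappa$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r_0$. Put $\kappa_\theta(\tau)=\theta^{-1}\kappa(\tau/\theta)$, and define

$$\mathscr P(\mathscr B,\eta,L)=\sum_{r<r_0}\int\kappa_\theta(\tau)\binom{-\partial_\tau/2}{r}E_\eta\{Q^rI_*(e^\tau y)\}\,d\tau.\tag{5.5}$$

The binomial coefficient is a polynomial of degree $r$ in $\partial_\tau$.

**Lemma 5.4.** *Up to negligible errors, (5.5) equals $P_\eta(w\cdot\Pi y/s\in\mathscr B)$, and its term $r=0$ equals $E_\eta I_*$. Moreover,*

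$$P_\eta(w\cdot\Pi y/s\in\mathscr B^u\setminus\mathscr B^{-u})=\tilde O(u+N^{-\beta}).\tag{5.6}$$

**Proof.** Condition on $\xi$, on $y-\Pi y$ and on the direction of $\Pi y$. Let $p$ be the conditional density of $v=\log\|\Pi y\|$, and let primes denote derivatives in $v$. Then

$$(\log p)'=d-\delta^{-2}(\|\Pi y\|^2-\Pi y\cdot\xi)=d-\|\Pi G\|^2-\delta^{-1}\Pi\xi\cdot G.$$

Unconditionally, in every moment norm, this is $O(d^{1/2})$, and the higher derivatives of $\log p$ are $O(d)$. In the same sense $Q=O(n^{-1/2})$. All derivatives of $Q$ are $O(m^{-1/2})$, because $y_i'=(\Pi y)_i=O(m^{-1/2})$.

Let $\chi=\chi_0(Q)\chi_0(Q')$, where $\chi_0$ is a smooth cutoff equal to one near $0$ and supported in $[-\frac14,\frac14]$. Then $P(\chi\ne1)$ decays faster than any power of $n$. On the support of $\chi$, the variable $X=v-\log s$ satisfies $X'\ge\frac12$.

For smooth $\Psi$ with $|\Psi|\le1$, repeated integration by parts in $v$ gives

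$$\partial_\tau^rE\{\chi\Psi(e^\tau\Pi y/s)\}=E\{(\mathscr L^r\chi)\Psi(e^\tau\Pi y/s)\},\qquad\mathscr La=-p^{-1}(pa/X')'.$$

The preceding moment bounds give $E|\mathscr L^r\chi|=O(d^{r/2})$. Since $\theta d^{1/2}\asymp m^{-1/4}$, Taylor's formula in $\tau$ yields

$$\begin{aligned}E\Psi(\Pi y/s)&=\int\kappa_\theta(\tau)E\{\chi\Psi(e^\tau\Pi y/s)\}\,d\tau+O(n^{-A})\\&=\int E\{\chi\,\kappa_\theta(\tau+\log s)\Psi(e^\tau\Pi y)\}\,d\tau+O(n^{-A}).\end{aligned}\tag{5.7}$$

This is a total variation bound, so it extends to measurable $\Psi$.

Expand $\kappa_\theta\{\tau+\frac12\log(1+Q)\}$ in powers of $Q$. The $r$th coefficient is $\binom{\partial_\tau/2}r\kappa_\theta(\tau)$. The remainder has bounded support in $\tau$ and is $O\{\theta^{-1}(|Q|/\theta)^{r_0}\}$, so its contribution is negligible. Dropping $\chi$ and integrating by parts in $\tau$ gives (5.5). The same argument with $Q\equiv0$ identifies the term $r=0$.

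Finally, $\log s\prec n^{-1/2}$. So for $0\le\Psi\le1$, formula (5.7) implies

$$E\Psi(\Pi y/s)\le C\sup_{|\tau|\le2\theta}E\Psi(e^\tau\Pi y)+O(n^{-A}).$$

Together with (5.2) and (5.3), this proves (5.6). □

### Return to the true and resampled errors

For a polynomial $p$, let $|p|$ be the norm of its nonconstant coefficients. Consider the condition that, for some $c>0$, every fixed $C$ and all large $n$,

$$|E\exp\{\mathrm i\,p(e_1)\}|\le1-c\qquad\text{whenever }1\le|p|\le n^C.\tag{5.8}$$

For polynomials of bounded degree, $F$ satisfies (5.8). Indeed, the transform of its absolutely continuous part is continuous in $p$, and is smaller in modulus than the mass of that part when $|p|>0$. It tends to zero as $|p|\to\infty$, by van der Corput's lemma and approximation by step functions. The laws $f_\eta\ge c\phi$ satisfy (5.8) uniformly.

The inequality $1-|\varphi(2t)|^2\le4\{1-|\varphi(t)|^2\}$ for characteristic functions extends (5.8) to the bound $1-c|p|^2$ for $|p|\le1$.

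**Lemma 5.5.** *Let $R$ be sufficiently large. Let the $e_i$ have a law, possibly depending on $n$, with mean $0$, variance $1$, sufficiently many bounded moments and Hermite moments $\eta\in\mathscr H$. Assume (5.8) for degree at most $2k+1$, or for degree at most $2$ if $L=0$. Then*

$$P(w\cdot e/s\in\mathscr B)=\mathscr P(\mathscr B,\eta,L)+\tilde O(N^{-\beta}),\qquad P(w\cdot e\in\mathscr B)=E_\eta I_*+\tilde O(N^{-\beta}),$$

$$P(w\cdot e/s\in\mathscr B^u\setminus\mathscr B^{-u})=\tilde O(u+N^{-\beta}).\tag{5.9}$$

**Proof.** Work at level $D_*$. Let $V$ list the coordinates of $m^{1/2}\Pi y$ in an orthonormal basis chosen cell by cell. The part belonging to one cell is $\sum v_ly_l$, with bounded $v_l\in\mathbb R^{k+1}$.

Take the indicator of any Borel subset of the ball of radius $n^2$ in $\mathbb R^{d+1}$. Convolve it, in each coordinate, with a fixed $C_c^\infty$ density scaled to width $n^{-A-1}$, and call the result $\Psi$. We claim that $E\Psi(V,ns^2)$ changes negligibly when $y$ is replaced by $e$.

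Following Lindeberg, we replace one coordinate $i$ at a time. Let $\mathscr C$ be the set of $l\ne i$ in the cell of $i$ with $m_0<l\le n-m_0$ and $l\equiv i\pmod{m_0+1}$. Condition on all coordinates outside $\mathscr C\cup\{i\}$. No cross product in $q$ involves two free coordinates. So $\Psi$ becomes a function of the sum of independent $(k+2)$-vectors

$$\sum_{l\in\mathscr C\cup\{i\}}\big(v_ly_l,\ c_ly_l^2+b_ly_l+\pi_l(y_l)\big).$$

The $b_l$ are fixed by the conditioning, and $\max|b_l|\le m^{1/8}$ with probability $1-O(n^{-A-1})$. For every $r$, the Fourier transform of this function at $\zeta\in\mathbb R^{k+2}$ is $O\{n^{2k+4}(1+n^{-A-1}\|\zeta\|)^{-r}\}$. Let $p_l$ be the polynomial obtained by taking the inner product of $\zeta$ with the $l$th summand. We split the inversion integral into three ranges.

- The range $\|\zeta\|>n^{A+2}$ contributes $O(n^{-A-1})$, on taking $r$ large.
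- Suppose $m^{-1/4}\le\|\zeta\|\le n^{A+2}$. For any unit vector $a$, we have $|a\cdot v_l|\ge c$ for at least $cm$ indices $l\in\mathscr C$, by (a) and the earlier remark on polynomials. Inspecting the linear and quadratic coefficients of $p_l$, we find that $|p_l|\ge cm^{-1/8}\|\zeta\|\ge cm^{-3/8}$ for at least $cm$ indices. The characteristic function of the sum is therefore at most $\exp(-cm^{1/4})$ in modulus.
- Suppose $\|\zeta\|<m^{-1/4}$. Then $|p_i|\le Cm^{-1/8}$. The two laws of coordinate $i$ share $R$ moments, so the two expectations of $\exp(\mathrm ip_i)$ differ by $O(m^{-r/8})$, with $r=\lfloor R/(2k+1)\rfloor$.

Fix $R$ so large that the last range contributes $O(n^{-A-1})$. Summing over $i$ proves the claim.

Apply the claim to the sets $\{w\cdot\Pi y/s\in\mathscr B^{\pm u},\ \frac12\le s^2\le2\}$, intersected with the ball. By (5.2) we can choose $u=\tilde O(N^{-\beta})$ large enough to absorb both the projection error and the smoothing. Then, up to negligible errors, $P(w\cdot e/s\in\mathscr B)$ lies between the two probabilities $P_\eta(w\cdot\Pi y/s\in\mathscr B^{\mp2u})$. Lemma 5.4 gives the first assertion and (5.9). The same argument without division by $s$ gives the second. □

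**Lemma 5.6.** *Outside an event of negligible probability, the conditional law of $e_1^*/\check\sigma$ satisfies the assumptions of Lemma 5.5, with $L=0$ and $\eta=\hat\eta$.*

**Proof.** Theorem 2.1 gives the moment bounds and $\hat\eta\in\mathscr H$. It also shows that centering and scaling the residuals is an affine map close to the identity. It therefore suffices to bound $|\operatorname{av}\exp\{\mathrm ip(\tilde e_i)\}|$ away from one, over quadratics with $\frac12\le|p|\le n^C$.

By (d), $F$ is a mixture with one component uniform on a bounded set of positive measure. Keep every $M$th index of $\mathscr I$, where $M$ is a constant so large that the corresponding submatrix of $(a_{il})$ has absolute row sums at most $\frac12$. Let $\mathscr I_1$ consist of the kept indices whose errors come from the uniform component. Its size $t$ is at least $cn$, except with exponentially small probability.

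Condition on $\mathscr I_1$ and on all the other errors. The residuals on $\mathscr I_1$ are then an affine image of independent uniform variables, with determinant at least $2^{-t}$ in modulus. By Theorem 2.1, the entries of the translation vector are bounded outside a negligible event. These residuals thus have joint density at most $C^t$, supported in $[-C,C]^t$.

For real $a$ and small $u>0$, the set

$$\{y\in[-C,C]:\operatorname{dist}(p(y)-a,2\pi\mathbb Z)\le u\}$$

has measure $O(u^{1/2})$. To see this, note that $|p'(y)|\ge u^{1/2}|p|$ off a set of measure $O(u^{1/2})$, and that the range of $p$ meets $O(|p|)$ of the intervals concerned.

The chance that at least half of the $t$ residuals fall in this set is at most $(2C)^t(Cu^{1/2})^{t/2}$. For a small fixed $u$ this is less than $e^{-t}$. Take a union bound over a grid of $(p,a)$ of mesh $n^{-1}$, which has polynomial size. It follows that, for all $p$ and $a$, at least $t/2$ of the values $p(\tilde e_i)-a$ are at distance at least $u/2$ from $2\pi\mathbb Z$. Choosing $a$ to be the argument of the average completes the proof. □

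### Estimates for $\mathscr P$

**Lemma 5.7.** *For fixed $a$ and $b$,*

$$\partial_v^a\partial_\eta^b\,\mathscr P(e^v\mathscr B,\eta,0)\prec\sum_DD^{a/2-\beta}\prod_j\gamma_j^{b_j}.\tag{5.10}$$

*For every $\ell$ we have $\Gamma(\ell,\mathscr B)\prec\|\ell\|_\infty N^{1/2}/n$. Furthermore, with $\ell_i=E_\eta\{y_i\pi_i(y_i)\}$,*

$$\mathscr P(\mathscr B,\eta,0)=E_\eta I_*+\eta_3\Gamma(\mathbf1,\mathscr B)+\tilde O(n^{-1}),\tag{5.11}$$

$$\mathscr P(\mathscr B,\eta,L)=\mathscr P(\mathscr B,\eta,0)+\Gamma(\ell,\mathscr B)+\tilde O(\lambda/n).\tag{5.12}$$

**Proof.** Insert $I_*=\sum_{D\le D_*}\Delta_D$ in (5.5). The derivative $\partial_v$ acts on the expectation as $-\partial_\tau$, so the $r$th term carries at most $r+a$ derivatives in $\tau$.

Expand that term fully. Each factor $Q$ picks one of its centered summands, and each derivative picks a coordinate. Link two picks if they share a coordinate. The connected components are clusters, of boundedly many shapes. We obtain boundedly many cluster sums, each multiplied by

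$$n^{-r}=D^{-r/2}(D^{1/2}/n)^r.$$

Charge $D^{1/2}/n$ to each factor $Q$, and apply Lemma 5.3. There are three kinds of cluster.

1. A cluster made only of $\tau$-derivatives has order 2 and contributes $D^{1/2}$. All such clusters, together with the factor $D^{-r/2}$, contribute at most $D^{a/2}$.

2. Suppose a cluster has $r'\ge1$ factors $Q$ and no $\eta$-derivative. If $r'=1$, it has order 1 and contributes $(ND)^{1/2}/n\le1$. If $r'\ge2$, it contributes at most $n(D^{1/2}/n)^{r'}\le D/n$.

3. Suppose $L=0$, and a cluster has $r'\ge0$ factors $Q$ and derivatives in $\eta_{j_1},\dots,\eta_{j_p}$. Put $j=\sum j_i$. Each factor lowers the order by at most two. If $j>2r'$, the contribution is at most
$$(D^{1/2}/n)^{r'}\gamma_{j-2r'}=(D^{1/2}m/n)^{r'}\gamma_j\le\prod_i\gamma_{j_i}.$$
If $j\le2r'$, it is at most $n(D^{1/2}/n)^{j/2}\le\prod_in^{1-j_i/2}D^{j_i/4}\le\prod_i\gamma_{j_i}$.

This proves (5.10).

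Now take $a=0$ and $b=0$. A term with $r\ge2$ has either one cluster with $r'\ge2$ or two clusters with $r'=1$. Since $ND/n^2\le D/n$, it is $\prec\sum_DD^{1-\beta}/n\prec n^{-1}$. If it involves $L$, it has an extra factor $\lambda$.

It remains to treat $r=1$, and we begin with the part due to $L$. Write $\pi_if_\eta=-\ell_if_\eta'+\nu_i$, where $\nu_i$ has order 2. The $\nu_i$ contribute $\prec\lambda n^{-1}\sum_DD^{-\beta}\gamma_2^2\prec\lambda/n$. What is left is $\sum_{D\le D_*}\int\kappa_\theta(\tau)\Gamma_D(\tau,\eta)\,d\tau$, where

$$\Gamma_D(\tau,\eta)=\frac1{2n}\,\partial_\tau\int\Delta_D(e^\tau y)\sum_i\ell_i\,\partial_if_\eta^{\otimes n}(y)\,dy .$$

By Lemma 5.3, $\Gamma_D\prec\lambda n^{-1}D^{-\beta}\gamma_1\gamma_2$. A further derivative multiplies this bound by $\gamma_2$ if it is taken in $\tau$, and by at most $\gamma_3$ if it is taken in $\eta$. We make three changes, each at cost $\tilde O(\lambda/n)$.

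- Replace $\eta$ by $0$, using $\gamma_1\gamma_2\gamma_3=D^{3/2}\le D^\beta$.
- Replace $\tau$ by $0$, using $\theta N^{1/2}=\tilde O(1)$.
- Add the levels $D>D_*$, using $N^{1/2}D_*^{1/2-\beta}=\tilde O(1)$.

Since $\phi'(y)=-y\phi(y)$, the sum of $\Gamma_D(0,0)$ over all levels is $\Gamma(\ell,\mathscr B)$. This proves (5.12) and the bound on $\Gamma$.

The part due to $q$ is treated in the same way. The cross products have order 2, and the squares give $\ell_i=\eta_3c_i$. Here $c_i=1+O(n^{-1})$ except at $O(1)$ positions. By the last part of Lemma 5.3, replacing $c_i$ by 1 costs $\prec n^{-1}$. This proves (5.11). □

### Proof of Theorem 4.1

Lemma 5.3 gives

$$\partial_\eta^bE_\eta\Delta_D\prec D^{-\beta}(DN^{-1/2})^{\langle b\rangle},\tag{5.13}$$

and the same bound for $E\{U_b\Delta_D(G)\}$. For $\langle b\rangle\le k<\beta$, summing the latter over all levels gives the bound on $p_b$. It also shows that the levels $D>N^{1/2}$ contribute $\prec N^{-\beta/2}$ to $p_b$.

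By (5.4), $E_\eta I_*$ differs from $\sum_{D\le N^{1/2}}E_\eta\Delta_D$ by $\prec N^{-\beta/2}$. Expand this sum about $\eta=0$ to degree $k$. By (5.13), the remainder and all terms with $\langle b\rangle>k$ are $\prec N^{-\beta/2}$.

In the other terms, replace each $\psi_j$ by $H_j\phi/j!$. The difference has order $R+1\ge k+3$, so the error is again $\prec N^{-\beta/2}$. The coefficient of $\eta^b$ becomes $\sum_{D\le N^{1/2}}E\{U_b\Delta_D(G)\}$. Hence, uniformly on $\mathscr H$,

$$E_\eta I_*=\sum_{\langle b\rangle\le k}\eta^bp_b(\mathscr B)+\tilde O(N^{-\beta/2}).\tag{5.14}$$

Lemma 5.5 now gives (4.1).

By (a) and (e), $\sum_jd_jg(x_{i+j})\prec n^{-1}$. Therefore

$$\hat\sigma^2=1+q(e)+L_g(e)+\tilde O(n^{-2}),\tag{5.15}$$

where $L_g$ is linear and has $\lambda\prec n^{-1}$. By (5.2) and (5.9), a perturbation of $s$ of size $u$ changes a band probability by $\tilde O(u+N^{-\beta})$. So Lemma 5.5 and (5.12) give

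$$P(T\in\mathscr B)=\mathscr P(\mathscr B,\eta^F,0)+\tilde O(n^{-3/2}+N^{-\beta}),$$

and (4.2) follows from (5.11).

Outside a negligible event, Lemmas 5.5 and 5.6 give

$$\begin{aligned}P(S^*\in\mathscr B\mid\mathscr X)&=E_{\hat\eta}I_*+\tilde O(N^{-\beta}),\\ P(T^*\in\mathscr B\mid\mathscr X)&=\mathscr P(\mathscr B,\hat\eta,0)+\tilde O(N^{-\beta}).\end{aligned}\tag{5.16}$$

The bootstrap expansions follow from (5.11) and (5.14). Finally, $\partial_\eta\mathscr P\prec N^{-1/2}$ by (5.10), and $\hat\eta-\eta^F=\tilde O(n^{-1/2}+\rho)$ by Theorem 2.1. This proves (4.3). □

### Proof of Theorem 4.2

Write $\mathscr P(t,\eta)=\mathscr P(\mathscr B_t,\eta,0)$, with subscripts for derivatives. Put $\omega=N^{-1}$ for symmetric bands with $k\ge2$, and $\omega=N^{-1/2}$ otherwise.

*Step 1: upper bounds on derivatives.* For $t\ge c$, (5.10) gives

$$\mathscr P_{tt},\ \mathscr P_{t\eta}\prec1,\qquad\mathscr P_{\eta_3}\prec N^{-1/2},\qquad\mathscr P_{\eta_j}\prec N^{-1}\ \ (j\ge4),\qquad\mathscr P_{\eta_j}\prec N^{-k}\ \ (j\ge2k+2).$$

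It also gives $\mathscr P_{\eta\eta}\prec N^{-1}\sum_DD^{2-\beta}$. This is $\prec N^{-1/2}$ for $k=1$, and $\prec N^{-1}$ for $k\ge2$.

For a symmetric band, consider $\mathscr P_{\eta_3}(t,0)$. If $\psi_3$ is replaced by the odd function $H_3\phi/6$, it vanishes, by the substitution $y\mapsto-y$. The difference of these two functions has order 4, and the proof of (5.10) used only orders. Hence $\mathscr P_{\eta_3}(t,0)\prec N^{-1}$. Using the bound on $\mathscr P_{\eta\eta}$, we conclude that in every case

$$\mathscr P_\eta,\ \mathscr P_{\eta\eta}\prec\omega\qquad\text{throughout }\mathscr H.$$

*Step 2: a lower bound on $\mathscr P_t$.* The function $\Phi_J(t)=P(Z\in\mathscr B_t)$ is log-concave, by log-concavity of Gaussian measure [14]. It is at most the standard normal distribution function. Since $\alpha>\frac12$, its $\alpha$-quantile $t_1$ is bounded away from zero.

Also $\Phi_J\{C(\log n)^{1/2}\}\to1$, while (5.3) shows that $\Phi_J=\alpha+o(1)$ for $|t-t_1|\le2N^{-1/5}$. By log-concavity, $\Phi_J$ has slope at least $c(\log n)^{-1/2}$ on that interval.

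By Step 1, (5.4) and (5.11), $\mathscr P=\Phi_J+\tilde O(N^{-1/2})$. Comparing difference quotients with step $N^{-1/4}$, and using $\mathscr P_{tt}\prec1$, we obtain

$$\mathscr P_t(t,\eta)\ge c(\log n)^{-1/2}\qquad\text{for }|t-t_1|\le N^{-1/5},\ \eta\in\mathscr H.$$

This interval therefore contains a point $t_0$ with $\mathscr P(t_0,\eta^F)=\alpha$. By (5.16), outside a negligible event it also contains $\hat t_\alpha$, and $\mathscr P(\hat t_\alpha,\hat\eta)=\alpha+\tilde O(N^{-\beta})$.

*Step 3: linearization.* The mean value theorem gives $\hat t_\alpha-t_0=\tilde O(\omega\|\hat\eta-\eta^F\|+N^{-\beta})$, and Theorem 2.1 gives $\|\hat\eta-\eta^F\|^2=\tilde O(\rho)$. Expanding $\mathscr P$ to second order about $(t_0,\eta^F)$ and using Theorem 2.1 again,

$$\hat t_\alpha-t_0=-\sum_{j=3}^{2k+1}\frac{\mathscr P_{\eta_j}}{\mathscr P_t}\operatorname{av}\varpi_j(e_i)+\tilde O(\omega\rho+N^{-\beta}).$$

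The indices $j\ge2k+2$ have been dropped, because $N^{-k}(n^{-1/2}+\rho)\le N^{-\beta}+\omega\rho$. Combining this with (5.15) and $q(e)=\tilde O(n^{-1/2})$,

$$(\hat\sigma\hat t_\alpha/t_0)^2=1+q+L+\tilde O(\omega\rho+N^{-\beta}),\qquad L=L_g-\frac2{t_0}\sum_{j=3}^{2k+1}\frac{\mathscr P_{\eta_j}}{\mathscr P_t}\operatorname{av}\varpi_j(e_i).\tag{5.17}$$

This $L$ has nonrandom coefficients and is of the admissible form, with $\lambda\prec\omega$.

*Step 4: coverage.* The coverage event is $w\cdot e/(\hat\sigma\hat t_\alpha/t_0)\in\mathscr B_{t_0}$. Remove the remainder in (5.17) by means of (5.2) and (5.9), and then apply Lemma 5.5 and (5.12). Since $\rho\ge n^{-1}$, we obtain

$$P(T\in\mathscr B_{\hat t_\alpha})=\alpha+\Gamma(\ell,\mathscr B_{t_0})+\tilde O(\omega\rho+N^{-\beta}).\tag{5.18}$$

For one-sided bands, $\Gamma\prec\omega N^{1/2}/n=n^{-1}$. For symmetric bands, $\Gamma=0$ because $\ell\cdot G$ is odd.

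If the target is $g$, the numerator $w\cdot e$ is shifted by $(E\hat g-g)/\|W\|=O(N^{1/2}B_n)$. By (5.9), this adds $\tilde O(N^{1/2}B_n)$ to the remainder. □

### Proof of Proposition 4.3

By (5.11), (5.14) and (4.4), uniformly on $\mathscr H$,

$$\mathscr P(t,\eta)=\Phi_J(t)-\tfrac16\eta_3\Big(\sum w_i^3\Big)(t^2-1)\phi(t)+\tilde O(N^{-1}+N^{1/2}/n),$$

where $\Phi_J$ is now the standard normal distribution function. By (c), the remainder is $o(N^{-1/2})$.

Since $\mathscr P_{\eta\eta}\prec N^{-1}$ and $\mathscr P_{tt}\prec1$, difference quotients show that, at $(t_0,\eta^F)$,

$$t_0=z+o(1),\qquad\mathscr P_t=\phi(z)+o(1),\qquad\mathscr P_{\eta_3}=-\tfrac16\Big(\sum w_i^3\Big)(z^2-1)\phi(z)+o(N^{-1/2}).$$

The other parts of $L$ in (5.17) have coefficients $\prec N^{-1}$. Also $E\{e_1\varpi_3(e_1)\}=\mu_4-3-\frac32\mu_3^2$. Hence, for $i\in\mathscr I$,

$$\ell_i=\frac{n(z^2-1)}{3n'z}\Big(\mu_4-3-\tfrac32\mu_3^2\Big)\sum_lw_l^3+o(N^{-1/2}).$$

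Substituting into (4.4) and (5.18), and using $\sum|w_i|=O(N^{1/2})$, gives the result. □
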